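\documentclass{article}

\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{tikz}
\usetikzlibrary{arrows,automata}
\usepackage{fullpage}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}[lemm]{Corollary}
\newtheorem{theo}[lemm]{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }%
{\hspace{\stretch{1}}$\Box$\par\medskip}

\newcommand{\prefix}{\sqsubseteq}
\newcommand{\naturals}{\mathbf{N}}
\newcommand{\qi}{q_{\mathrm{I}}}
\newcommand{\Sigmao}{\Sigma_{\mathrm{o}}}
\newcommand{\trans}[1]{\stackrel{#1}{\rightarrow}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dmin}{\mathit{dmin}_F}
\newcommand{\dmax}{\mathit{dmax}_F}
\newcommand{\distances}{\mathit{distances}_F}
\newcommand{\belief}{\mathcal{B}}

\begin{document}
\title{A Short Proof of the Characterisation\\ of Interval Predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

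\begin{abstract}
  A partially observable discrete event system is $(i,j)$-predictable
  if every fault can be announced,
  with the guarantee that it is between $i$ and $j$ observations away.
  Grastien characterised this property
  by a condition on pairs of states.
  We give a short direct proof of his theorem for $1\le i\le j<\infty$,
  with one misprinted inequality corrected.
  We show that the criterion is invalid for all other $(i,j)$,
  two trivial cases excepted,
  and we characterise predictability for these values separately.
  We also recover the quadratic-time computation
  of all pairs $(i,j)$ with $i\ge1$
  for which a finite system is predictable.
\end{abstract}

\section{Motivation}

A warning about a fault is of little use
if it leaves no time to react,
or if it gives no idea of when the fault will strike.
Grastien \cite{Gra15} captured both concerns
in the notion of $(i,j)$-predictability.
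His main result \cite[Theorem~8]{Gra15}
reduces this property to a test
on the pairs of states that an observer can confuse,
and leads to a quadratic algorithm.

The original proof goes through six intermediate statements.
It constructs an optimal predictor
and studies how its output evolves from one observation to the next.
We show that the theorem can be proved without this construction.
For sufficiency, we delete the last $i$ observations of every faulty trace
and raise the alarm the first time one of the resulting words is seen.
For necessity, we apply one alarm to two futures
and obtain a single chain of inequalities.
Both arguments use only the definitions.

The statement printed in \cite{Gra15} needs two corrections:
its inequality on the initial state is reversed,
and it omits the hypothesis $1\le i\le j<\infty$.
Counterexamples show that both corrections are forced,
so the criterion is proved here
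for every $(i,j)$ for which it is valid.

Sections~\ref{sec::prelim} and~\ref{sec::defi}
recall the model and the problem.
Section~\ref{sec::solution} contains the proof,
the remaining values of $(i,j)$, and the algorithm.
Section~\ref{sec::related} compares the proof with earlier arguments
and credits the ideas it shares with them.

\section{Preliminaries}
\label{sec::prelim}

The model and its assumptions are those of \cite{Gra15}.

\subsection{Discrete Event Systems}

The system is a deterministic finite state machine
$\langle Q,\Sigma,T,\qi,\Sigmao\rangle$
with states $Q$, events $\Sigma$,
transitions $T\subseteq Q\times\Sigma\times Q$,
initial state $\qi$, and observable events $\Sigmao\subseteq\Sigma$.
We write $q\trans{v}q'$ if the word $v$ labels a path from $q$ to $q'$.
A \emph{trace} is the label of a finite or infinite path from $\qi$.
States unreachable from $\qi$ play no role and are discarded.

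The \emph{observation} $\obs(v)$ of a word $v$
is obtained by erasing the events outside $\Sigmao$.
The prefix order on words is written $\prefix$.
We assume that every state has an outgoing transition,
so that every finite trace extends to an infinite one,
and that infinite traces have infinite observations.

The \emph{belief state} of $o\in\Sigmao^*$ is
\begin{displaymath}
  \belief(o)=\{q\in Q\mid \qi\trans{u}q
  \textrm{ for some $u$ with } \obs(u)=o\}.
\end{displaymath}
We write $p\sim q$ if some belief state contains both $p$ and $q$
(possibly $p=q$).

\subsection{Faults}

Faults are given by a set $F\subseteq Q\setminus\{\qi\}$
that no transition leaves.
A trace is \emph{faulty} if its path visits $F$.
Thus a finite trace is faulty exactly when it ends in $F$,
and every extension of a faulty trace is faulty.

\section{$(i,j)$-Predictability}
\label{sec::defi}

\subsection{Predictability}

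An \emph{interval} is a pair $(x,y)$
with $x\le y$ in $\naturals\cup\{\infty\}$; both ends belong to it.
Hence $(i,j)\subseteq(x,y)$ means $x\le i\le j\le y$.
The symbol $\subset$ denotes \emph{strict} inclusion,
and $(x,y)\cup(x',y')$ stands for $(\min(x,x'),\max(y,y'))$.

\begin{defi}\label{defi::predictor}
  A \emph{predictor} is a map $P$ from $\Sigmao^*$ to intervals
  such that, whenever $P(o)=(x,y)$
  and $u$ is a finite trace with $\obs(u)=os$,
  \begin{align}
    u \textrm{ is faulty}\ &\Rightarrow\ |s|\ge x, \label{eq::lower}\\
    u \textrm{ is not faulty}\ &\Rightarrow\ |s|<y. \label{eq::upper}
  \end{align}
\end{defi}

These are the contrapositives of the two conditions
of \cite[Definition~1]{Gra15}.
There $o$ ranges over the observations of the prefixes of $u$,
which are exactly the prefixes of $\obs(u)$.
Notice that the answer $(0,\infty)$ is always allowed.

\begin{defi}\label{defi::predictable}
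  Given an interval $(i,j)$, an \emph{alarm} of a predictor $P$
  is a word $\alpha$ with $P(\alpha)\subseteq(i,j)$.
  We call $P$ an \emph{$(i,j)$-predictor}
  if every faulty infinite trace has a finite prefix
  whose observation is an alarm.
  The system is \emph{$(i,j)$-predictable} if it has an $(i,j)$-predictor.
\end{defi}

When $o$ is an alarm, (\ref{eq::lower}) and (\ref{eq::upper})
hold with $i$ and $j$ in place of $x$ and $y$.

\begin{figure}[ht]
  \begin{minipage}{0.5\linewidth}
    \begin{center}
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,auto,semithick]
  \node[state,initial,initial text=] (A) at (0,0) {$\qi$};
  \node[state] (B) at (2,0) {};
  \node[state] (C) at (3,1.5) {};
  \node[state,fill=gray] (D) at (4,0) {};
  \path
    (A) edge [loop above] node {$c$} (A)
    (A) edge node {$a$} (B)
    (B) edge node {$a$} (D)
    (B) edge node {$b$} (C)
    (C) edge node {$a$} (D)
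    (D) edge [loop right] node {$a$} (D);
\end{tikzpicture}

      a.
    \end{center}
  \end{minipage}%
  \begin{minipage}{0.5\linewidth}
    \begin{center}
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,auto,semithick]
  \node[state,initial,initial text=] (A) at (0,0) {$\qi$};
  \node[state] (B) at (2,0) {$r$};
  \node[state,fill=gray] (C) at (4,0) {};
  \path
    (A) edge node {$a$} (B)
    (B) edge [loop above] node {$a$} (B)
    (B) edge node {$t$} (C)
    (C) edge [loop right] node {$b$} (C);
\end{tikzpicture}

      b.
    \end{center}
  \end{minipage}
  \caption{Two systems. Grey states are faulty,
  and all events except $t$ are observable.}
  \label{fig::examples}
\end{figure}

For example, the system of Figure~\ref{fig::examples}a
is $(1,2)$-predictable:
answer $(1,2)$ on the words $c^ka$ and $(0,\infty)$ elsewhere.

\subsection{Discussion}

Definition~\ref{defi::predictable} asks
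for just one informative answer along each faulty trace,
so we only have to choose when to give it.
Each faulty finite trace imposes a deadline,
$i$ observations before its end.
In Figure~\ref{fig::examples}a with $i=1$,
the traces $aa$, $aba$ and $aaa$
impose the deadlines $a$, $ab$ and $aa$.
We cannot announce $(1,2)$ at all of them,
since after $aa$ the fault has already occurred.
The \emph{first} deadline encountered, however, is never too late:
a fault that could come sooner
would have imposed an earlier deadline.

\section{Solving Interval Predictability Problems}
\label{sec::solution}

\subsection{Characterisation of Predictability}

\begin{defi}
  The \emph{minimal} and \emph{maximal distances}
  from a state $q$ to the fault are
  \begin{align*}
    \dmin(q)&=\min\{\,|\obs(v)| \;:\; q\trans{v}q',\ q'\in F\,\},\\
    \dmax(q)&=\sup\{\,|\obs(v)|+1 \;:\; q\trans{v}q',\ q'\notin F\,\},
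  \end{align*}
  where $\min\emptyset=\infty$ and $\sup\emptyset=0$.
  We put $\distances(q)=(\dmin(q),\dmax(q))$.
\end{defi}

The next two lemmas are the two directions of the theorem.

\begin{lemm}\label{lemm::sufficient}
  Let $1\le i\le j<\infty$.
  Assume that $\dmin(\qi)\ge i$,
  and that $\dmax(q)\le j$ whenever $p\sim q$ and $\dmin(p)\le i$.
  Then the system is $(i,j)$-predictable.
\end{lemm}

\begin{proof}
  Since $\dmin(\qi)\ge i$,
  the observation of a faulty finite trace has at least $i$ letters.
  Delete the last $i$ of them
  and call the result the \emph{deadline} of the trace.
  Define
  \begin{displaymath}
    P(o)=\begin{cases}
      (i,j) & \textrm{if $o$ is a deadline
        and no proper prefix of $o$ is a deadline,}\\
      (0,\infty) & \textrm{otherwise.}
    \end{cases}
  \end{displaymath}
  The observation of a faulty infinite trace
  has a deadline among its prefixes,
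  and the shortest such prefix is an alarm.
  It remains to check (\ref{eq::lower}) and (\ref{eq::upper})
  when $P(o)=(i,j)$ and $\obs(u)=os$.

  If $u$ is faulty, then $|s|\ge i$:
  otherwise the deadline of $u$ would be a proper prefix of $o$.

  If $u$ is not faulty, its path visits a state $q\in\belief(o)$
  with $|s|<\dmax(q)$.
  The path of a trace whose deadline is $o$
  visits a state $p\in\belief(o)$ with $\dmin(p)\le i$.
  Hence $|s|<\dmax(q)\le j$.
\end{proof}

\begin{lemm}\label{lemm::necessary}
  Let $1\le i\le j<\infty$.
  If the system is $(i,j)$-predictable, then $\dmin(\qi)\ge i$ and
  $(i,j)\not\subset\distances(q_1)\cup\distances(q_2)$
  for all $q_1\sim q_2$.
\end{lemm}

\begin{proof}
  Fix an $(i,j)$-predictor.
  Let $u$ be any faulty finite trace.
  An infinite extension of $u$ has a prefix $u'$
  whose observation $\alpha$ is an alarm.
  As $i\ge1$, condition (\ref{eq::lower}) with $s$ empty
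  shows that $u'$ is not faulty.
  Therefore $u'\prefix u$, and (\ref{eq::lower}) gives
  \begin{equation}\label{eq::alarm}
    \alpha\prefix\obs(u)
    \qquad\textrm{and}\qquad
    |\alpha|+i\le|\obs(u)|.
  \end{equation}
  In particular $\dmin(\qi)\ge i$.

  Now let $q_1,q_2\in\belief(o)$ and suppose that
  $(i,j)\subseteq(x,y)=\distances(q_1)\cup\distances(q_2)$.
  One of the two states has minimal distance $x\le i$,
  so there is a faulty trace
  whose observation is $o$ followed by $x$ letters.
  By (\ref{eq::alarm}), it has an alarm $\alpha$
  with $|\alpha|+i\le|o|+x$, and hence $\alpha\prefix o$.
  By (\ref{eq::upper}) applied to $\alpha$,
  every non-faulty trace with observation $os$
  satisfies $|o|+|s|+1\le|\alpha|+j$.
  One of the two states has maximal distance $y\ge1$,
  and the supremum over its non-faulty continuations
  gives $|o|+y\le|\alpha|+j$.
  Altogether,
  \begin{equation}\label{eq::chain}
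    0\ \le\ y-j\ \le\ |\alpha|-|o|\ \le\ x-i\ \le\ 0.
  \end{equation}
  Thus $(x,y)=(i,j)$, and the inclusion is not strict.
\end{proof}

Grastien's theorem is the equivalence of (a) and (b) below.

\begin{theo}\label{theo::main}
  For $1\le i\le j<\infty$, the following are equivalent:
  \begin{itemize}
  \item[(a)] the system is $(i,j)$-predictable;
  \item[(b)] $\dmin(\qi)\ge i$ and,
    for all $o\in\Sigmao^*$ and all $q_1,q_2\in\belief(o)$,
    \begin{displaymath}
      (i,j)\not\subset\distances(q_1)\cup\distances(q_2);
    \end{displaymath}
  \item[(c)] $\dmin(\qi)\ge i$,
    and $\dmax(q)\le j$ whenever $p\sim q$ and $\dmin(p)\le i$.
  \end{itemize}
\end{theo}

\begin{proof}
  The two lemmas give (c)~$\Rightarrow$~(a)~$\Rightarrow$~(b).
  If $\dmin(p)\le i$ and $\dmax(q)>j$,
  then $(i,j)\subset\distances(p)\cup\distances(q)$,
  so (b)~$\Rightarrow$~(c).
\end{proof}

The predictor of Lemma~\ref{lemm::sufficient}
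can be realised by a finite machine.
Indeed $o$ is a deadline exactly when some path
with $i$ observable events leads from $\belief(o)$ to $F$,
so it suffices to store the belief state
and whether a deadline was met earlier.

\subsection{The Remaining Predictive Levels}

This subsection is not needed for Theorem~\ref{theo::main}.
It explains the two differences with the statement printed in \cite{Gra15}.

First, that statement has $\dmin(\qi)\le i$.
This is a misprint, as the corollary from which it is derived
has $\dmin(\qi)\ge i$.
The system of Figure~\ref{fig::examples}a refutes the printed version:
it is $(1,2)$-predictable and has $\dmin(\qi)=2$.

Second, that statement puts no restriction on $(i,j)$.
The levels outside our range behave as follows.

\begin{lemm}\label{lemm::boundary}
  \begin{enumerate}
  \item For $i\in\naturals\cup\{\infty\}$,
    the system is $(i,\infty)$-predictable iff $\dmin(\qi)\ge i$.
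  \item For $j\in\naturals$, the system is $(0,j)$-predictable
    iff it is \emph{diagnosable}, meaning that every faulty infinite trace
    has a finite prefix $u$ with $\belief(\obs(u))\subseteq F$.
  \end{enumerate}
\end{lemm}

\begin{proof}
  1. If $\dmin(\qi)\ge i$, answer $(i,\infty)$ on the empty word
  and $(0,\infty)$ elsewhere.
  The converse is trivial for $i=0$.
  For $i\ge1$ it follows from (\ref{eq::alarm}),
  whose derivation does not need $i$ or $j$ to be finite.

  2. If the system is diagnosable,
  answer $(0,0)$ when $\belief(o)\subseteq F$ and $(0,\infty)$ elsewhere.
  Conversely, take an alarm $\alpha$ along a faulty infinite trace
  and let $s$ consist of the next $j$ observed events.
  By (\ref{eq::upper}), $\belief(\alpha s)\subseteq F$.
\end{proof}

In Figure~\ref{fig::examples}b
we have $r\sim r$ and $\distances(r)=(0,\infty)$,
so (b) fails for every $(i,j)\ne(0,\infty)$.
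Yet the event $b$ reveals the fault,
so the system is $(0,j)$-predictable for every finite $j$.
For $1\le i<\infty$,
replacing the first transition by a chain of $i$ transitions labelled $a$
makes it $(i,\infty)$-predictable as well, while (b) still fails.

Only $(0,\infty)$ and $(\infty,\infty)$ are left,
and there (a) and (b) agree trivially.
For $(0,\infty)$ both always hold.
For $(\infty,\infty)$ both say that $F$ is unreachable,
in which case all distances are infinite.

\subsection{Algorithms}

Condition (c) gives the best upper bound explicitly.
Put $d=\dmin(\qi)$.
If $d=\infty$ there is no faulty trace and every level holds.
Otherwise $d<|Q|$, and we define
\begin{displaymath}
  J(i)=\max\Big(\{i\}\cup
  \{\dmax(q)\mid p\sim q,\ \dmin(p)\le i\}\Big).
\end{displaymath}

\begin{coro}
  Assume $d<\infty$. For $1\le i\le j\le\infty$,
  the system is $(i,j)$-predictable iff $i\le d$ and $j\ge J(i)$.
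  The values $d,J(1),\dots,J(d)$ can be computed
  in time $O((|Q|+|T|)^2)$.
\end{coro}

\begin{proof}
  The first claim is Theorem~\ref{theo::main} for finite $j$
  and Lemma~\ref{lemm::boundary} for $j=\infty$.
  The computation follows the four steps of \cite{Gra15}.
  Give weight $1$ to observable transitions and weight $0$ to the others.
  \begin{enumerate}
  \item
    The values $\dmin$ are shortest-path distances to $F$.
    The Bellman--Ford algorithm finds them in time $O(|Q||T|)$.
  \item
    On $F$ we have $\dmax=0$.
    In the graph induced by $Q\setminus F$,
    repeatedly delete a state with no remaining successor.
    When $q$ is deleted, $\dmax(q)$ is the maximum of $1$
    and the numbers $k+\dmax(q')$,
    over the original transitions from $q$ to a state $q'\notin F$,
    where $k$ is the weight of the transition.
    These numbers are already known.
    A state that is never deleted can reach a cycle outside $F$.
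    Every cycle contains an observable event,
    so such a state has $\dmax=\infty$.
    This step takes linear time.
  \item
    Build the twin plant \cite{JHCK01} on $Q\times Q$:
    either both components take transitions with the same observable event,
    or one takes an unobservable transition while the other waits.
    A path from $\langle\qi,\qi\rangle$
    projects onto two traces with the same observation,
    and any two such finite traces can be interleaved into a path.
    The reachable pairs are therefore exactly those with $p\sim q$.
    The graph has $|Q|^2$ vertices and at most $|T|^2+2|Q||T|$ edges.
  \item
    Initialise $J[i]:=i$ for $0\le i\le d$.
    For each $p\sim q$ with $\dmin(p)\le d$,
    raise $J[\dmin(p)]$ to $\dmax(q)$ if it is smaller.
    Finally set $J[i]:=\max(J[i],J[i-1])$ for $i=1,\dots,d$ in turn.
    This yields $J[i]=J(i)$ in time $O(|Q|^2)$.
  \end{enumerate}
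  Each step is within the stated bound.
\end{proof}

\section{Related Work}
\label{sec::related}

Fault predictability is due to Genc and Lafortune \cite{GL09},
and was extended to patterns by J\'eron et al.\ \cite{JMGL08}.
The definitions used here, criterion (b),
and the quadratic bound are Grastien's \cite{Gra15}.

His is the only earlier proof of criterion (b) that we know.
In his numbering, it identifies the optimal predictor
(Lemma~2, Corollary~3, Lemma~4),
reduces each optimal prediction to two states (Lemma~5),
and bounds the change caused by one more observation (Lemma~6).
Corollary~7 then obtains sufficiency
by an intermediate value argument on the lower end of the prediction.
It obtains necessity by treating finite and infinite upper ends separately,
the latter through a bound in terms of $|Q|$.
Our Lemma~\ref{lemm::sufficient} replaces the optimal predictor,
the one-step estimate and the intermediate value argument
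by the choice of a shortest prefix.
Our Lemma~\ref{lemm::necessary} keeps his idea
of transferring an alarm between two traces with a common observation,
but (\ref{eq::chain}) covers all cases at once.
Neither lemma uses the finiteness of $Q$.

Cutting faulty traces shortly before the fault is a known device
when only the lead time is prescribed.
Cassez and Grastien \cite[Lemma~1]{CG13}
use a Boolean predictor that fires on the observation
of every trace within a given delay of the fault.
Hu et al.\ \cite[Definition~3 and Lemma~2]{HMKL25}
cut exactly $k$ observations before the fault.
Our deadlines are a version of this device.

Yin and Li \cite{YL16} studied decentralised alarms
that must come $K$ steps before each fault
and be followed by a fault within $M$ steps.
Condition (c) is the counterpart of the conditions in that line of work,
and we do not claim it as new.
In particular Cui et al.\ \cite[Definition~6]{CCGY25}
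take its analogue, with time counted in events, as their definition,
and explain why it matches these two requirements.
Haar et al.\ \cite{HHSY20} also consider two bounds,
for the synthesis of controllers.
Two steps separate such Boolean alarm rules from Grastien's theorem.
An interval prediction must have a correct lower bound
at the moment it is issued,
which we ensure by keeping only first deadlines.
Moreover, (b) also excludes the intervals $(x,j)$ with $x<i$,
which (\ref{eq::chain}) does with no extra work.

\section{Conclusion}

For $1\le i\le j<\infty$,
the characterisation of $(i,j)$-predictability rests on two facts:
an alarm must be raised by every deadline,
and the first deadline is never too late for one.
The other levels amount to diagnosability
or to a condition on the initial state alone.
The optimal predictor of \cite{Gra15} remains the right tool
for obtaining the tightest interval after every observation,
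but the characterisation does not depend on it.

\end{document}
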